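# The Critical Context Length of In-Context Learning of Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model reads a random walk on a graph whose vertices are named by arbitrary words, its hidden representations come to display the spectral embedding of the graph. Existing theory describes the limit of infinite context. We determine how much context is needed. For a vertex-transitive graph with nonzero Laplacian eigenvalues $\gamma=\mu_1\le\mu_2\le\cdots$, the critical length is
$$n_*=\gamma\sum_{j\ge1}\mu_j^{-2}.$$
The embedding can be recovered from $O(n_*)$ tokens. An explicit causal softmax Transformer, which is not given the edges, recovers it with at most a logarithmic overhead. No model can improve on the order $n_*$: we prove this for tori of every dimension, and for every transitive graph once about one step per relaxation time is a random jump. On the $d$-dimensional torus with $c$ words, the critical length is of order $c^2$, $c$, $c^{2/3}$, $c^{1/2}\log c$ and $c^{1-2/d}$ for $d=1,2,3,4$ and $d\ge5$. Thus the global geometry can emerge while almost all words are still unseen. In this regime, for $d\ge5$, we also show that the data force a low-frequency bias on every model.

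## 1 Introduction

In-context learning can change how a large language model represents words. Park et al. (2025) named the vertices of a grid or ring by unrelated words and prompted a model with a random walk. After enough tokens, the leading principal components of the hidden states reproduced the graph. This phenomenon is called In-Context Learning of Representations (ICLR). They observed a sudden transition at a context length that grows with the graph, and suggested bond percolation as an explanation.

Yang, Tanaka and Hu (2025) explained the limiting shape. They showed that, under structural assumptions on attention, representations converge over context and layers to low-frequency eigenvectors. They also hypothesized that this bias is universal for Markov data. Their theorem fixes the graph and sends the context length to infinity. It assumes that the prompt starts by listing the vocabulary, and that one type of attention already follows the true edges. It therefore leaves open when the geometry can appear, and how a network can find it in an unknown graph.

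We answer these questions through **window intersections**. Cut the context into windows of one relaxation time $1/\gamma$. Low-frequency eigenvectors remain correlated across a window, so one word shared by two windows carries information about all their words. On a transitive graph, a window meets about $n/n_*$ others in a context of length $n$. This gives two regimes.

1. **Above $n_*$**, attention between repeated words runs a power iteration whose signal outgrows its sampling noise.
2. **Below $n_*$**, windows form small clusters. A cluster can be moved by a symmetry of the graph without changing which tokens are equal.

Our contributions are the following.

1. For every lazy symmetric chain with a separated, bounded first eigenspace, we recover the spectral embedding from $O(n_*)$ tokens. A causal Transformer does so from $O(n_*\log(2\gamma n_*))$ tokens (Theorems 1 and 2).
2. We prove matching lower bounds for all models, whatever their architecture or training (Theorems 3 and 4). These determine the critical length on all tori and all noisy transitive graphs (Theorem 5).
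3. We show that bond percolation gives the wrong scale in dimension three and higher. We also exhibit a regime in which low-frequency bias holds for every model (Section 6).

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 state the results, and Section 6 interprets them. All proofs are in the appendix.

## 2 Background

**Mechanisms of ICLR.** Arditi (2026) showed empirically that previous-token mixing of random embeddings reproduces the observed pictures. Kowalyshyn et al. (2026) compare circuit-based and belief-based accounts experimentally. Xu and Fang (2026) analyze deep attention in the long-context limit. To our knowledge, no earlier work determines the context length needed as the graph grows. Our Transformer uses the same-word, uniform and sink connections of Yang et al. (2025), with positional averaging in place of their neighbor connections.

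**Learning from a Random Walk.** Guarantees for clustering or compressing a Markov chain use trajectories longer than the number of states (Sanders et al., 2020; Zhang and Wang, 2020). Gluch et al. (2021) obtain spectral inner products on clusterable graphs in sublinear time, but launch walks from chosen vertices. Ben-Hamou et al. (2018) use intersections of walks to estimate scalar parameters such as the number of vertices. Peres et al. (2017) proved that the intersection time $t_{\rm int}$ of a lazy reversible transitive chain has order $(\sum_j\mu_j^{-2})^{1/2}$. In their terms, $n_*\asymp t_{\rm int}^2/t_{\rm rel}$.

**Techniques.** Our Transformer implements a variant of the streaming power method (Mitliagkas et al., 2013). Theorem 2 combines slow feature analysis (Wiskott and Sejnowski, 2002) with exhaustive guessing on a small sample (Goldreich et al., 1998). The lower bounds use cluster moves in the spirit of Wolff (1989).

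## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $a\ll b$ means $a/b\to0$.

### 3.1 Data Generation

Let $P$ be a symmetric stochastic matrix on $[c]$ with eigenvalues $1=\lambda_0>\lambda_1\ge\cdots\ge\lambda_{c-1}\ge0$. Lazy walks on connected regular graphs are examples. Let $\phi_0=1,\phi_1,\dots$ be eigenvectors, orthonormal under the uniform distribution. Put $\mu_j=1-\lambda_j$ and $\gamma=\mu_1$, and let $r$ be the multiplicity of $\gamma$. The **spectral embedding** is $\phi=(\phi_1,\dots,\phi_r)$. We assume
$$\gamma\le\tfrac12,\qquad \mu_j\ge(1+\Delta)\gamma\ \text{ for }j>r,\qquad \max_x\|\phi(x)\|^2\le R,$$
where $\Delta>0$ and $R$ are treated as constants. Note that $r\le R$.

The walk $x_1,\dots,x_n$ is stationary. As in Park et al. (2025), vertices are named by a uniformly random bijection with the vocabulary, and the model sees only the names. The **pattern** of the context records which pairs of tokens are equal. Given the pattern, the names are independent of the walk.

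**Definition 1.** The **critical length** of $P$ is
$$n_*=\gamma\sum_{t\ge0}(t+1)\Big(c\max_xP^t(x,x)-1\Big),\qquad\text{and we put } S=\gamma n_*.$$

Since $c\max_xP^t(x,x)\ge\operatorname{tr}P^t$,
$$n_*\ge\gamma\sum_{j\ge1}\mu_j^{-2},\qquad S\ge1. \tag{1}$$
Call $P$ **transitive** if it is invariant under a transitive permutation group $\Gamma$. In that case the first inequality in (1) is an equality and $\|\phi(x)\|^2=r$.

The walk on the **torus** $\mathbb Z_N^d$, with $N\ge4$, stays put with probability $1/2$ and otherwise moves to a uniform neighbor. The walk on the **box** $[N]^d$ is the same, except that moves leaving the box are rejected.

### 3.2 Model Architecture

Let $I=\{\lfloor n/2\rfloor+1,\dots,n\}$. A **model** is any map, possibly randomized, from the word sequence to vectors $(v_t)_{t\in I}$ of any dimension. In our lower bounds the model may know $P$ and need not be causal.

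Our **Transformer** is attention-only. Its state at position $t$ is $(e_t,v_t)$, where $e_t$ is the embedding of the current word. Any assignment of distinct unit vectors to the words is allowed. The initial $v_t\in\mathbb R^D$ is a random positional encoding, and position $0$ is a sink with state zero. Each layer replaces $v_t$ by the sum of at most two causal softmax heads. Their logits are a query-key inner product plus a bias or mask that depends only on positions.

### 3.3 Methodology Outline

We compare representations with the graph by kernel alignment, which is invariant under rotation and scaling.

**Definition 2.** Let $V$ have rows $v_t-\bar v$, where $\bar v$ is the mean over $I$. Let $\Phi$ have rows $\phi(x_t)$ for $t\in I$. The **alignment** is
$$\mathrm{Al}=\frac{\langle VV^\top,\Phi\Phi^\top\rangle}{\|VV^\top\|_F\,\|\Phi\Phi^\top\|_F}\in[0,1],$$
with $0/0=0$. Let $n_\varepsilon$ be the least $n_0$ such that, for every $n\ge n_0$, some model has $\mathbb E\,\mathrm{Al}\ge1-\varepsilon$.

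A model followed by word averaging and PCA is again a model, so lower bounds cover that procedure too. For upper bounds we prove a stronger property. A model **$\varepsilon$-recovers** $\phi$ if, with probability at least $1-\varepsilon$, some linear isometry $O$ satisfies
$$\frac1{|I|}\sum_{t\in I}\|v_t-O\phi(x_t)\|^2\le\varepsilon. \tag{2}$$
By Jensen's inequality, (2) persists when $v_t$ is averaged over the occurrences in $I$ of each word.

## 4 Emergence Above the Critical Length

**Theorem 1.** For every $\varepsilon>0$ there is $C=C(\varepsilon,R,\Delta)$ such that the following holds. If $n\ge Cn_*\log(2S)$, then a Transformer with $D\le C$ and at most $C\log(\gamma n)$ layers $\varepsilon$-recovers $\phi$. Its weights depend on $P$ only through $c$, $\gamma$, $R$ and $\Delta$.

The network alternates between pooling over earlier occurrences of the current word and averaging over a window of positions. The logarithm counts rounds of power iteration. It is bounded for rings and for grids of dimension two and three. Outside this architecture it can be removed in general.

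**Theorem 2.** For every $\varepsilon>0$ there is $C=C(\varepsilon,R,\Delta)$ such that, if $n\ge Cn_*$, some model $\varepsilon$-recovers $\phi$. It depends on $P$ only through $c$, $\gamma$, $r$, $R$ and $\Delta$.

This model searches exhaustively for the most slowly varying representation in a finite family. It is an empirical form of the energy minimization proposed by Park et al. (2025).

## 5 Impossibility Below the Critical Length

We first use the noise model of Yang et al. (2025). Say that $P$ has **noise rate** $\eta\in(0,1)$ if $P=(1-\eta)P_0+\eta\mathbf 1\mathbf 1^\top/c$ for a stochastic matrix $P_0$.

**Theorem 3.** For each $r$ there is a function $\psi_r$, tending to $0$ at infinity, such that the following holds. If $P$ is transitive with noise rate $\eta$ and
$$n\le\frac{\eta}{\gamma}\cdot\frac{n_*}{2000},$$
then every model has $\mathbb E\,\mathrm{Al}\le\psi_r(\eta n)$.

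The absence of shared words is itself informative, so the proof must do more than show that the intersection graph is subcritical. On tori we can dispense with noise.

**Theorem 4.** Consider the noiseless walk on $\mathbb Z_N^d$, with $d\ge4$ fixed and $N\to\infty$.

1. If $N^2\ll n\ll n_*$, then $\mathbb E\,\mathrm{Al}\to0$ uniformly over models.
2. Let $d\ge5$. For $\xi\in\frac{2\pi}N\mathbb Z^d$, put $|\xi|_\circ=\max_i|\sin\xi_i|$. If $|\xi|_\circ^{-2}\ll n\ll c|\xi|_\circ^2$, the same conclusion holds with $\phi(x)$ replaced by $\sqrt2(\cos\langle\xi,x\rangle,\sin\langle\xi,x\rangle)$.

### 5.1 Main Result

**Theorem 5.** Fix $\varepsilon\in(0,1/5]$. Then
$$n_\varepsilon\asymp n_*$$
on every torus, on every box with $d\le3$, and on every transitive chain with noise rate $\eta\ge\gamma/2$. The constants depend only on $\varepsilon,d$ in the first two cases, and on $\varepsilon,r,\Delta$ in the third. For tori and boxes with $c=N^d$ words, the orders are as follows.

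| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Critical length $n_*$ | $c^2$ | $c$ | $c^{2/3}$ | $c^{1/2}\log c$ | $c^{1-2/d}$ |
| Overhead $\log(2S)$ in Theorem 1 | $1$ | $1$ | $1$ | $\log\log c$ | $\log c$ |

## 6 Discussion of the Theoretical Results

### 6.1 Is Emergence a Percolation Transition?

Bond percolation on a graph of bounded degree needs a positive fraction of the edges, and hence $\Omega(c)$ tokens. This has the right order on the square grid. For $d\ge3$, however, even our Transformer succeeds after seeing a vanishing fraction of the vertices. The relevant graph is the one formed by windows that share a word.

For noisy transitive chains with $\eta\ge\gamma/2$ and $S\to\infty$, the best alignment tends to zero at a small fixed multiple of $n_*$. It exceeds $1-\varepsilon$ at a large fixed multiple. These statements concern representations on large graphs. They do not predict the accuracy curves that Park et al. measured on small ones.

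### 6.2 Can the Data Force a Low-Frequency Bias?

Take $d\ge5$ and $c^{1-2/d}\ll n\ll c$. The lowest modes can be recovered almost perfectly. By Theorem 4, no model aligns with a mode satisfying $|\xi|_\circ\gg\sqrt{n/c}$. This excludes all frequencies outside shrinking neighborhoods of $0$ and of the parity frequencies $\{0,\pi\}^d$. In this regime the suppression of high frequencies needs no assumption on attention or training.

### 6.3 What Does Noise Cost?

Adding noise at a rate no larger than the original spectral gap preserves the eigenvectors and multiplies each $\mu_j$ by a factor in $[1,2]$. On a transitive graph, $n_*$ therefore changes only by a constant factor. Noise at the rate of the gap also meets the hypothesis of Theorem 5. Hence $n_*$ is the optimal order for any model that must tolerate one random jump per relaxation time.

## 7 Summary

One spectral quantity governs when in-context representations can emerge, and on high-dimensional lattices it is far smaller than the vocabulary. Our Transformer is constructed rather than trained, and we assume a uniform stationary distribution. Beyond tori and low-dimensional boxes, our matching lower bound uses noise. We leave open whether the logarithm in Theorem 1 is necessary for networks that route information through repeated words.

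## A Proofs of the Upper Bounds

In this appendix, $O(\cdot)$ hides constants depending only on $R$ and $\Delta$. We first choose $\delta\in(0,1)$ small in terms of $\varepsilon,R,\Delta$, and then choose $C$ large.

### A.1 Blocks of a Random Walk

Put $T=\lceil1/\gamma\rceil$ and $W=\lceil\sqrt\delta/\gamma\rceil\le T$. Our assumptions give
$$1\le\gamma T\le\tfrac32,\qquad \tfrac18\le\lambda_1^T\le e^{-1},\qquad \lambda_j\le e^{-\Delta\gamma}\lambda_1\quad(j>r).$$
For $Z:[c]\to\mathbb R^D$, define
$$\hat Z_j=\frac1c\sum_x\phi_j(x)Z(x),\qquad \|Z\|_*^2=\sum_{j\ge1}\frac\gamma{\mu_j}\|\hat Z_j\|^2.$$
We have $\mathbb E\,\phi_j(x_s)\phi_k(x_t)=\lambda_j^{|s-t|}\mathbf 1_{j=k}$. It follows that, for $Z$ of mean zero and any matrix $O$,
$$\mathbb E\Big\|\frac1W\sum_{i=0}^{W-1}Z(x_{t-i})\Big\|^2\le\frac{2}{\sqrt\delta}\|Z\|_*^2,\qquad
\mathbb E\Big\|\frac1W\sum_{i=0}^{W-1}O\big(\phi(x_{t-i})-\phi(x_t)\big)\Big\|^2\le2\sqrt\delta\,\|O\|_F^2. \tag{3}$$

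An **epoch** consists of consecutive blocks $B_0,\dots,B_m$ of $T$ positions each. Define
$$h_k(x)=\frac1T\sum_{s\in B_k}(c\mathbf 1_{x_s=x}-1),\qquad a_j=\frac1T\sum_{i=0}^{T-1}\lambda_j^i.$$

**Lemma 6.** Let $u_k\in\mathbb R^D$ be a fixed function of the tokens in $B_{k-1}$, and let $Z=\frac1m\sum_{k=1}^mh_ku_k$. Let $y$ be the last token of $B_0$. Then $\mathbb E\hat Z_j=\lambda_ja_j\,\mathbb E[\phi_j(y)u_1]$ for $j\ge1$, and
$$\mathbb E\|Z-\mathbb EZ\|_*^2\le\frac{14S}m\,\mathbb E\|u_1\|^2,\qquad \sum_{j=1}^r\mathbb E\|\hat Z_j-\mathbb E\hat Z_j\|^2\le\frac{7R}m\,\mathbb E\|u_1\|^2.$$

*Proof.* For $j\ge1$, the $j$-th coefficient of $h_1$ is the average of $\phi_j$ over $B_1$. Its mean given $B_0$ is $\lambda_ja_j\phi_j(y)$, which proves the first claim.

Next, for every vertex $z$ and $i\ge0$,
$$\mathbb E\Big[\sum_{j\ge1}\frac\gamma{\mu_j}\phi_j(x_s)\phi_j(x_{s+i})\,\Big|\,x_s=z\Big]=\gamma\sum_{t\ge0}\big(cP^{t+i}(z,z)-1\big).$$
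Maximizing over $z$ and summing over $i$ gives at most $n_*$. Hence $\mathbb E[\|h_1\|_*^2\mid B_0]\le2n_*/T\le2S$. Also, the first $r$ coefficients of $h_1$ have squared norm at most $R$.

Finally, let $Y_k$ be a fixed vector-valued function of the tokens in $B_{k-1}\cup B_k$. By the Markov property, the correlation between $Y_k$ and $Y_{k+i}$ is at most $\lambda_1^{(i-2)T}\le e^{-(i-2)}$ for $i\ge2$. Summing gives
$$\operatorname{Var}\Big(\frac1m\sum_{k=1}^mY_k\Big)\le\frac7m\,\mathbb E\|Y_1\|^2. \tag{4}$$
Apply (4) to $Y_k=h_ku_k$ in each of the two seminorms. ∎

**Lemma 7.** Restrict the walk to $L+1$ intervals separated by at least $mT$ steps. The joint law is within total variation distance $L\sqrt S/m$ of that of independent stationary walks.

*Proof.* By the Markov property and Cauchy–Schwarz, making the two sides of one gap independent costs at most $(\sum_{j\ge1}\lambda_j^{2mT})^{1/2}$. Now use $\lambda_j^{mT}\le e^{-m\mu_j/\gamma}\le\gamma/(m\mu_j)$ and (1). ∎

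### A.2 Proof of Theorem 1

**Parameters.** Put $b_j=\lambda_ja_j^2=T^{-2}\sum_{i,i'=0}^{T-1}\lambda_j^{1+i+i'}$. For $j=1$, every term is at least $1/64$. At least half of the exponents are $T$ or more. Therefore
$$b_1\ge\tfrac1{64},\qquad 0\le b_j\le(1-\Delta')b_1\quad(j>r),\qquad\text{where }\Delta'=\frac{1-e^{-\Delta}}{128}.$$
Set $L=\lceil(4/\Delta')\log(\gamma n)\rceil$, $m=\lfloor n/(8LT)\rfloor$ and $D=\lceil R+1/\delta\rceil$. Since $\gamma n\ge CS\log(2S)$, both $S/m$ and $L^2/m$ are as small as we wish when $C$ is large.

Start an epoch every $3mT$ positions, for $L$ epochs in all. By Lemma 7, at a small cost in probability, we may treat the epochs and the interval $I$ with its $W$ preceding positions as independent.

**Construction.** On block $B_k$ of the first epoch, the positional encoding is $\zeta_k$. These vectors are independent and uniform in $\{\pm D^{-1/2}\}^D$. Elsewhere the encoding is zero.

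At every position $t$ after epoch $\ell$, layer $2\ell-1$ writes $Z_\ell(x_t)$, where
$$Z_\ell(x)=\frac1{mT}\sum_{s\in B_1\cup\dots\cup B_m}(c\mathbf 1_{x_s=x}-1)\,v_s$$
and the blocks are those of epoch $\ell$. A uniform head computes the negative term.

For the positive term, give each such $s$ the logit $\beta(\langle e_t,e_s\rangle-1)-\log\beta$ and the value $\beta cv_s/(mT)$. Give the sink the logit $0$. The output converges to the required sum as $\beta\to\infty$. There are finitely many inputs, so it suffices to analyze the limit. Earlier positions attend only to the sink.

For $\ell<L$, layer $2\ell$ averages over the preceding block. Layer $2L$ averages over the last $W$ positions.

Let $\nu=T^{-2}\sum_{s,t=1}^T\lambda_1^{|s-t|}\ge1/8$. We rescale the value matrices so that $Z_\ell$ is multiplied by $\sqrt{m/\nu}\;b_1^{1-\ell}$, and keep the name $Z_\ell$. Define
$$O_\ell=(\hat Z_{\ell,1},\dots,\hat Z_{\ell,r}),\qquad p_\ell=\mathbb E\|O_\ell\|_F^2,\qquad w_\ell=\mathbb E\|Z_\ell-O_\ell\phi\|_*^2.$$

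**The first round.** Let $y_k$ be the average of $\phi$ over $B_k$, so that $\mathbb Ey_ky_k^\top=\nu\,\mathrm{Id}$. Then $O_1=(m\nu)^{-1/2}\sum_k\zeta_ky_k^\top$. This gives $p_1=r$, and similarly $w_1\le\mathbb E\|h_1\|_*^2/\nu\le16S$.

Expand $O_1^\top O_1$ as a double sum over $k,k'$. By (4), the terms with $k=k'$ sum to $\mathrm{Id}$ with mean squared error $O(1/m)$. The other terms contribute $O(1/D)$, because the variables $\langle\zeta_k,\zeta_{k'}\rangle$ with $k<k'$ are uncorrelated with variance $1/D$. Thus the polar factor $O$ of $O_1$ is an isometry with
$$\mathbb E\|O_1-O\|_F^2\le\mathbb E\|O_1^\top O_1-\mathrm{Id}\|_F^2=O(\delta).$$

**Later rounds.** Condition on $Z_1,\dots,Z_\ell$. Apply Lemma 6 with $u_k$ equal to $b_1^{-1}$ times the average of $Z_\ell$ over $B_{k-1}$. We have $\mathbb E[\phi_j(y)u_1]=a_j\hat Z_{\ell,j}/b_1$ and $\mathbb E\|u_1\|^2\le2\|Z_\ell\|_*^2/b_1^2$. So the conditional mean of $\hat Z_{\ell+1,j}$ is $(b_j/b_1)\hat Z_{\ell,j}$.

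Hence $O_\ell$ is a martingale and, for some $K=O(1)$,
$$p_{\ell+1}-p_\ell\le\frac Km(p_\ell+w_\ell),\qquad w_{\ell+1}\le(1-\Delta')w_\ell+\frac{KS}m(p_\ell+w_\ell).$$
We may assume $KS/m\le\Delta'/2$. If $p_1,\dots,p_\ell\le2r$, these inequalities give
$$w_i\le16S\Big(1-\frac{\Delta'}2\Big)^{i-1}+\frac{4rKS}{\Delta'm}\quad(i\le\ell+1),\qquad p_{\ell+1}-r\le\frac Km\Big(4rL+\frac{32S}{\Delta'}\Big).$$
For large $C$ the last bound is at most $\delta$, which closes the induction. Since $(1-\Delta'/2)^L\le(\gamma n)^{-2}$, we conclude that
$$\mathbb E\|O_L-O_1\|_F^2=p_L-r\le\delta,\qquad w_L\le\delta.$$

**Output.** Apply (3) to the two parts of $Z_L=(Z_L-O_L\phi)+O_L\phi$. This gives $\mathbb E\|v_t-O\phi(x_t)\|^2=O(\sqrt\delta)$ for every $t\in I$. Markov's inequality yields (2). ∎

### A.3 Proof of Theorem 2

**Candidates.** Let $\mathcal N$ be a finite $\delta$-net of the ball of radius $\sqrt R$ in $\mathbb R^r$. Use one epoch at the start of the context, with $m=\lfloor\delta'\gamma n\rfloor$. Here $\delta'$ is small in terms of $\delta$ and $R$. Taking $C$ large ensures $S/m\le\delta$. By Lemma 7, we may treat the epoch as independent of $I$ and its $3T$ preceding positions.

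For $u\in\mathcal N^m$, put $Z^u=(\lambda_1a_1m)^{-1}\sum_kh_ku_k$. Let $f^u_t$ be the average of $Z^u$ over $x_{t-W+1},\dots,x_t$, projected onto the ball. Every candidate can be computed from the words.

Let $u_k^*$ be the net point nearest to the value of $\phi$ at the last token of $B_{k-1}$. The ratios $\lambda_ja_j/(\lambda_1a_1)$ lie in $[0,1]$ and equal $1$ for $j\le r$. Also $\lambda_1a_1\ge1/8$. Lemma 6 therefore gives $\mathbb E\|Z^{u^*}-\phi\|_*^2=O(\delta)$.

By (3) and Markov's inequality, with probability $1-O(\delta^{1/4})$ the epoch is such that
$$\mathbb E\|f_t^{u^*}-\phi(x_t)\|^2\le\delta^{1/4}. \tag{5}$$
From now on we condition on such an epoch.

**A loss that identifies $\phi$.** Put $A(f)=\mathbb E\langle f_t,f_{t-T-W+1}\rangle$ and
$$\mathcal L(f)=\|\mathbb Ef_t\|+\|\mathbb Ef_tf_t^\top-\mathrm{Id}\|_F+|A(f)-r\lambda_1^T|.$$
The function $\phi(x_t)$ has loss at most $r\sqrt\delta$, so (5) gives $\mathcal L(f^{u^*})=O(\delta^{1/8})$.

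Conversely, suppose $\mathcal L(f)\le\theta\le1$. Let $f^+$ and $f^-$ be the conditional means of $f_t$ given the last and the first token of its window. Put $F=\mathbb Ef_t\phi(x_t)^\top$ and $q=\mathbb E\|f_t\|^2\le r+O(\theta)$. By the Markov property,
$$A(f)=\sum_{j\ge0}\lambda_j^T\langle\hat f_j^+,\hat f_j^-\rangle\le\theta^2+\lambda_1^T\Big(q-\frac{1-e^{-\Delta}}2\big(q-\|F\|_F^2\big)\Big).$$
Here we used $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$, the bounds $\sum_j\|\hat f_j^\pm\|^2\le q$, and $\|F\|_F^2=\sum_{j=1}^r\|\hat f_j^+\|^2$.

Since $A(f)\ge r\lambda_1^T-\theta$, it follows that
$$\mathbb E\|f_t-F\phi(x_t)\|^2=q-\|F\|_F^2=O(\theta).$$
The matrix $\mathbb Ef_tf_t^\top-FF^\top$ is positive semidefinite with this trace. Thus $F$ is within $O(\theta)$ of an orthogonal matrix $O_f$, its polar factor, and $\mathbb E\|f_t-O_f\phi(x_t)\|^2=O(\theta)$.

**Selection.** Output the candidate that minimizes $\mathcal L$ when expectations are replaced by averages over $I$.

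We use the following inequality of Fan et al. (2021). Suppose the transition operator of a stationary chain has norm at most $\lambda<1$ on mean-zero $L^2$ functions. Then a sum of $k$ observations in $[-B,B]$ is sub-Gaussian with variance proxy $kB^2(1+\lambda)/(1-\lambda)$.

Windows of length $3T$, spaced $4T$ apart, form such a chain with $\lambda=1/e$. Average over the $4T$ offsets using convexity of the exponential. It follows that the average over $I$ of an $O(1)$-bounded function of such a window deviates from its mean by more than $\delta$ with probability at most $2e^{-\Omega(\delta^2\gamma n)}$.

For small $\delta'$ we can take a union bound over all $|\mathcal N|^m$ candidates. It covers the entries defining $\mathcal L$ and also the errors $\|f_t-O_f\phi(x_t)\|^2$. The selected candidate therefore has population loss $O(\delta^{1/8})$, and it satisfies (2). ∎

## B Proof of the Lower Bound for Transitive Chains

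### B.1 Reduction to Pairs of Positions

**Lemma 8.** Suppose the target $\phi:[c]\to\mathbb R^r$ has $\|\phi(x)\|^2=r$ for all $x$. Put $\kappa_{st}=\langle\phi(x_s),\phi(x_t)\rangle/r$. Then every model satisfies
$$(\mathbb E\,\mathrm{Al})^2\le\frac r{|I|^2}\sum_{s,t\in I}\mathbb E\,\big|\mathbb E[\kappa_{st}\mid\text{pattern}]\big|.$$

*Proof.* The matrix $\Phi\Phi^\top$ has rank at most $r$ and trace $r|I|$, so $\|\Phi\Phi^\top\|_F\ge\sqrt r|I|$. Hence $\mathrm{Al}\le\sqrt r\langle Y,\kappa\rangle/|I|$, where $Y=VV^\top/\|VV^\top\|_F$. Given the pattern, $Y$ is independent of the walk. So $\mathbb E\langle Y,\kappa\rangle\le\mathbb E\|\mathbb E[\kappa\mid\text{pattern}]\|_F$. Apply Jensen's inequality and $|\kappa_{st}|\le1$. ∎

### B.2 Intersections of Segments

The random jumps cut the walk into independent **segments** $X_1,X_2,\dots$, with geometric lengths $\ell_i$ of mean $1/\eta$. Write $X_i=g_i\omega_i$, where $g_i$ is uniform in $\Gamma$ and $\omega_i$ is an independent $P_0$-walk of length $\ell_i$ from a fixed vertex. Let $\omega=(\omega_i)_{i\ge1}$, and put
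$$p_{ij}=\mathbb P(X_i\cap X_j\ne\emptyset\mid\omega)\quad(i\ne j),\qquad p_{ii}=0,\qquad \bar p=\mathbb Ep_{12}.$$
The first bound below is a version, for geometric lengths, of Proposition 3.4 in the arXiv version of Peres et al. (2017).

**Lemma 9.** We have $\bar p\le64\gamma/(\eta^2n_*)$, and $\mathbb Ep_{12}^k\le(k!)^2\bar p^{\,k}$ for every integer $k\ge1$.

*Proof.* Let $G=(\mathrm{Id}-(1-\eta)P_0)^{-1}$, so that $G\phi_j=\phi_j/\mu_j$ for $j\ge1$. By transitivity,
$$B:=\sum_zG(y,z)^2=\frac{\operatorname{tr}G^2}c\ge\frac{n_*}{\gamma c}.$$
The product of a segment's visit counts at $y$ and $z$ has mean at most $2G(y,z)/(\eta c)$. Hence the number $J$ of pairs $(a,b)$ with $X_1(a)=X_2(b)$ satisfies $\mathbb EJ^2\le4B/(\eta^2c)$.

Let $J_{ab}$ be the conditional mean of $J$ given $X_1$ up to time $a$ and $X_2$ up to time $b$. If $X_1(a)=X_2(b)$, then $J_{ab}\ge B$. The segments are independent, so Doob's inequality in each index gives $\mathbb E\sup J_{ab}^2\le16\,\mathbb EJ^2$ (Cairoli, 1970). Thus $\bar pB^2\le64B/(\eta^2c)$, which proves the first bound.

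For the second, let $\mathcal W$ be a random set with a $\Gamma$-invariant law, independent of a segment $X$. Put $f=\mathbb P(X\text{ hits }\mathcal W\mid X)$. The probability of hitting a fresh copy of $\mathcal W$ is $\mathbb Ef$ from every starting vertex. Moreover, $\mathbb Ef^k$ is the probability of hitting each of $k$ independent copies.

Sum over the order in which the copies are hit. The strong Markov property and the memoryless lifetime give $\mathbb Ef^k\le k!(\mathbb Ef)^k$. Apply this first to $X_1$ with $\omega_2$ fixed, and then to $X_2$. ∎

### B.3 Proof of Theorem 3

Assume $\eta n\ge1$ and let $M=\lceil2\eta n\rceil$. By Chebyshev's inequality, the first $M$ segments cover the context with probability $1-O(1/M)$. Lemma 9 and the hypothesis on $n$ give $M\bar p\le1/10$.

Let $\mathcal F$ be generated by $\omega$ and all equalities among tokens in these $M$ segments. There is an orthogonal representation $\rho$ of $\Gamma$ with $\phi(gx)=\rho(g)\phi(x)$. Since $\phi$ has mean zero and its values span $\mathbb R^r$, the average of $\rho$ over $\Gamma$ is zero. Define
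$$\alpha_{ij}=\big\|\mathbb E[\rho(g_j)^\top\rho(g_i)\mid\mathcal F]\big\|_{\rm op}\le1.$$
If $s$ and $t$ lie in segments $i$ and $j$, then $|\mathbb E[\kappa_{st}\mid\mathcal F]|\le\alpha_{ij}$. By Cauchy–Schwarz, the average in Lemma 8 is at most
$$O(1/M)+\frac4{n^2}\sum_{i,j\le M}\mathbb E[\ell_i\ell_j\alpha_{ij}]=O\big(1/M+\sqrt{\mathbb E\alpha_{12}}\big).$$
It remains to show that $\mathbb E\alpha_{12}\to0$ as $M\to\infty$, at a rate depending only on $r$.

**Clusters are small.** Join $i,j\in[M]$ when their segments intersect, and let $\mathcal C$ be the component of $1$. By Lemma 9, the matrix $p=(p_{ij})$ satisfies
$$\mathbb E\|p\|_F^2\le4(M\bar p)^2\le0.04,\qquad \operatorname{Var}\|p\|_F^2=O(M^3\bar p^4)=O(1/M).$$
So $\|p\|_F\le1/2$ with probability $1-O(1/M)$.

Given $\omega$, the edges of any fixed tree on $[M]$ are present independently, because the elements $g_i^{-1}g_j$ along the tree are independent and uniform. When $\|p\|_F\le1/2$, the expected number of connected ordered pairs is thus at most $\sum_{k\ge1}\mathbf 1^\top p^k\mathbf 1\le M$. By exchangeability, for every integer $K\ge1$,
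$$\mathbb P(2\in\mathcal C\text{ or }|\mathcal C|>K)\le1/K+O(1/M). \tag{6}$$

**A small cluster cannot be located.** By duality, $\mathbb E\alpha_{12}=\mathbb E\langle Y,\rho(g_2)^\top\rho(g_1)\rangle$ for an $\mathcal F$-measurable matrix $Y$ of rank one and norm one.

Fix $A\subset[M]$ with $1\in A$, $2\notin A$ and $|A|\le K$. Let $E_A$ be the event that the graph induced on $A$ is connected. For $u\in\Gamma$, let $\chi(u)$ indicate that $uX_i\cap X_k=\emptyset$ for all $i\in A$ and $k\in[M]\setminus A$. Then $\mathbf 1_{\mathcal C=A}=\mathbf 1_{E_A}\chi(\mathrm{id})$.

On $\{\mathcal C=A\}$, the matrix $Y$ equals a function $Y_A$, of norm at most one, of $\omega$, the equalities inside $A$, and the equalities inside its complement. Replacing $g_i$ by $ug_i$ for all $i\in A$ preserves the joint law and leaves $Y_A$, $E_A$ and $g_2$ unchanged. Averaging over $u$ gives
$$\mathbb E\big[\langle Y,\rho(g_2)^\top\rho(g_1)\rangle\mathbf 1_{\mathcal C=A}\big]\le\mathbb E\big[\mathbf 1_{E_A}\|Q_A\|_F\big],\qquad Q_A=\frac1{|\Gamma|}\sum_u\chi(u)\rho(u). \tag{7}$$

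Condition on $\omega$ and $(g_i)_{i\in A}$. The mean of $\chi(u)$ does not depend on $u$, so $Q_A$ has mean zero. Dropping the constraints involving one segment $k\notin A$ changes $Q_A$ by at most $\sqrt r\sum_{i\in A}p_{ik}$ in Frobenius norm. The Efron–Stein inequality therefore bounds the conditional mean of $\|Q_A\|_F^2$ by $r\sum_{k\notin A}(\sum_{i\in A}p_{ik})^2$.

Now take a union bound over spanning trees $\mathcal T$ of $A$. The right side of (7) is at most
$$\sqrt r\sum_{\mathcal T}\mathbb E\Big[\prod_{ij\in\mathcal T}p_{ij}\,\Big(\sum_{k\notin A}\Big(\sum_{i\in A}p_{ik}\Big)^2\Big)^{1/2}\Big]\le C_K\sqrt{rM}\;\bar p^{\,|A|},$$
by Hölder's inequality, Minkowski's inequality and Lemma 9. There are at most $M^{a-1}$ sets $A$ of size $a$. Summing over them and using (6),
$$\mathbb E\alpha_{12}\le1/K+C_K'\sqrt{r/M}.$$
Let $M\to\infty$ and then $K\to\infty$. ∎

## C Proof of the Lower Bound for Tori

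Without noise there are no independent segments. We instead reflect excursions of the walk.

Given a hyperplane $H$ with reflection $\sigma$, call a time **active** if the walk is then off $H$. Two active times $a<b$ form a **link** of length $b-a$ if $x_b\in\{x_a,\sigma x_a\}$. The link **spans** $\tau$ if $a<\tau<b$.

### C.1 Times Spanned by No Short Link

**Lemma 10.** Consider the lazy walk on $\mathbb Z^d$ from the origin, with $d\ge4$ and $H=\{x^{(1)}=0\}$. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for all large $A$. With probability at least $1-\varepsilon$, some inactive time in $[\delta A^2,A^2]$ is spanned by no link of length at most $\delta A^2$.

*Proof.* Let $\tau_k$ be the $k$-th positive time at which the walk is in $H$. Then $\tau_k/k^2$ converges in law to a positive finite variable. A **$k$-piece** is a walk run from a point of $H$ until $\tau_k$. Consecutive pieces are independent up to translation, and a reversed piece has the law of a piece.

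Let $\operatorname{cap}(B)=\sum_{y\in B}\mathbb P_y(\text{no return to }B)$. This set function is monotone and subadditive. We use two facts about it.

- A $k$-piece has capacity $o(k^{d-2})$ in probability. For $d\ge5$ this follows from $\operatorname{cap}(B)\le|B|$. For $d=4$ it follows from Asselah et al. (2019), who show that the range after $u$ steps almost surely has capacity of order $u/\log u$.
- By decomposing at the last visit, a walk visits $B\cup\sigma B$ at some time $\ge u$ with probability at most $C\operatorname{cap}(B)u^{1-d/2}$.

Choose $\theta>0$ so that, for large $k$, the events $\{\tau_k<\theta k^2\}$ and $\{\max_{u\le\theta k^2}|x_u|\ge k/3\}$ each have probability below $10^{-3}$. Then choose $\kappa>0$ so that the second fact gives at most $10^{-3}$ when $u=\theta k^2$ and $\operatorname{cap}(B)\le2\kappa k^{d-2}$.

Call a $k$-piece **good** if it satisfies two conditions.

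- Its capacity is at most $\kappa k^{d-2}$.
- It has a mark $\tau_i$, with $k/4\le i\le3k/4$, that is spanned by a link with probability at most $1/8$ when independent $2k$-pieces are attached at both ends.

In particular, no link inside a good piece spans its mark. Let $q_k$ be the probability that a $k$-piece is good.

*Good pieces exist.* Take $k$ straight steps inside $H$. A link spanning the midpoint must join the two attached pieces. One of them must then travel distance $k/3$ within $\theta k^2$ steps, or hit the other or its mirror image after that time. This has probability at most $4\cdot10^{-3}+o(1)$. So $q_k>0$ for large $k$.

*Goodness persists.* Cut a $4k$-piece into four $k$-pieces. Condition on the second, or the third, being a given good piece, and attach $8k$-pieces at both ends. With probability at least $7/8$, no link inside the $4k$-piece spans the mark.

Consider a spanning link with an end outside the $4k$-piece. The walk on one side of the good piece must then, after its own time $\tau_k$, hit $B\cup\sigma B$, where $B$ is the union of the good piece and the opposite side. This has probability at most $4\cdot10^{-3}+o(1)\le0.01$. By Markov's inequality, its conditional probability given the $4k$-piece exceeds $1/8$ with probability at most $0.08$.

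The $4k$-piece has capacity at most $3\kappa k^{d-2}$ with probability $1-o(1)$. It is therefore good with conditional probability at least $3/4$. Inclusion–exclusion over the two middle pieces gives
$$q_{4k}\ge\max\{\tfrac34q_k,\ \tfrac32q_k-q_k^2\}\ge\min\{q_k,\tfrac38\}.$$
Thus $q_k\ge q>0$ along a sequence $k=4^jk_0$.

*Conclusion.* Choose $J$ with $(1-q)^J\le\varepsilon/3$. Choose $k$ from this sequence, comparable to $A$ and small enough that $\mathbb P(\tau_{Jk}>A^2)\le\varepsilon/3$. For small $\delta$, with probability at least $1-\varepsilon/3$, each of the first $4J$ consecutive $(k/4)$-pieces lasts at least $\delta A^2$ steps.

Outside these three exceptional events, one of the first $J$ consecutive $k$-pieces is good. Its mark is at least $\delta A^2$ from both of its ends, so it is the required time. ∎

### C.2 Proof of Theorem 4

In part 1, $\kappa_{st}$ is the average of $\cos\langle\xi,x_s-x_t\rangle$ over the $d$ coordinate frequencies of size $2\pi/N$. By Lemma 8, it suffices in both parts to treat one frequency $\xi$. We may assume $|\xi|_\circ=|\sin\xi_1|$.

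In part 1 put $\Lambda=N$. In part 2 choose an integer $\Lambda\to\infty$ with
$$|\xi|_\circ^{-1}\le\Lambda\le N,\qquad \Lambda^2\ll n,\qquad \Lambda^2n\ll c.$$
This is possible by the hypothesis and the bound $|\xi|_\circ\ge2/N$.

Fix $\varepsilon>0$, let $K=\lceil1/\varepsilon\rceil$, and let $K'$ be a large constant. All but an $o(1)$ fraction of pairs have $|s-t|>K'\Lambda^2$. For such a pair, and any real function $Y$ of the pattern with $|Y|\le1$, we will show that
$$z:=\mathbb E\big[Ye^{i\langle\xi,x_s-x_t\rangle}\big]=O(\varepsilon)+o(1), \tag{8}$$
uniformly in $s$, $t$ and $Y$. Taking $Y$ to be the sign of the conditional mean of the cosine then proves the theorem.

**The cluster move.** Let $U$ be independent of the walk and uniform on $\{-K\Lambda,\dots,K\Lambda\}$. Put $H=\{x:x^{(1)}=x_s^{(1)}+U\}$. Join two active times in $[n]$ if they are consecutive or linked. Let $\mathcal C$ be the component of $s$, taken to be empty if $s$ is inactive.

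Reflect $x_a$ for all $a\in\mathcal C$, and replace $U$ by $-U$. This adds $2U$ to $x_s^{(1)}$ and leaves $H$, the links and $\mathcal C$ unchanged, so it is an involution. It preserves probabilities, since $\sigma$ is a symmetry of $P$ that fixes $H$ pointwise. It also preserves the pattern, since no link leaves $\mathcal C$. Therefore
$$\big|z-z\,\mathbb Ee^{2i\xi_1U}\big|\le2\,\mathbb P(t\in\mathcal C),\qquad\text{while}\qquad|\mathbb Ee^{2i\xi_1U}|\le\frac1{2K\Lambda|\sin\xi_1|}\le\frac12.$$
It remains to bound $\mathbb P(t\in\mathcal C)$.

**Short links.** Extend the walk to all integer times. For $K'$ large, it hits $H$ within $K'\Lambda^2/2$ steps after $s$ with probability at least $1-\varepsilon$.

From that hitting time, apply Lemma 10 with $A=\vartheta\Lambda$. Choose the constant $\vartheta$ so small that the walk moves less than $N/4$ in $2A^2$ steps with probability at least $1-\varepsilon$. During those steps, links on the torus agree with links on $\mathbb Z^d$. Apply the same argument backwards from $s$.

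We obtain a constant $\delta>0$ such that, with probability $1-O(\varepsilon)$, there are inactive times $\tau_-<s<\tau_+$ within $K'\Lambda^2$ of $s$ that are spanned by no link of length at most $\delta\Lambda^2$. Then $\mathcal C\subset(\tau_-,\tau_+)$, and so $t\notin\mathcal C$, unless a longer link in $[n]$ has an end within $K'\Lambda^2$ of $s$.

**Long links.** We use the standard bound $\max_yP^u(0,y)\le C(u^{-d/2}+1/c)$. Constants may now depend on $\varepsilon$ and $d$.

In part 2, fix $a<b$. At least half of the steps between $a$ and $b$ lie on one side of $s$. Given $U$ and all other steps, each of the equations $x_b=x_a$ and $x_b=\sigma x_a$ determines their sum. So $a$ and $b$ are linked with probability $O((b-a)^{-d/2}+1/c)$. The expected number of relevant long links is
$$O(\Lambda^{4-d}+\Lambda^2n/c)=o(1).$$

In part 1, the conditional law of $H$ given the walk is at most twice the uniform law on the $N$ parallel hyperplanes. At the cost of a factor $2$, we may take $H$ independent of the walk.

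Cut time into intervals of length $\lfloor\delta N^2/3\rfloor$. A long link joins two intervals at distance at least $\delta N^2/3$. By the heat kernel bound, their joint law is at most a constant times that of two independent stationary walks. This remains true if one of them is reflected.

Two such walks intersect with probability $O(1/S)$. To see this, apply Lemma 9 to the torus with noise rate $N^{-2}$. Its critical length is comparable to $n_*$, and its segments last at least $N^2$ steps with probability bounded below.

There are $O(n/N^2)$ relevant pairs of intervals. So the probability of a relevant long link is $O(n/n_*)=o(1)$. This proves (8). ∎

## D Proof of Theorem 5

**The table.** On the torus the Laplacian eigenvalues are $\frac1{2d}\sum_i(1-\cos(2\pi k_i/N))$. Hence $\gamma\asymp N^{-2}$, $r=R=2d$, and we may take $\Delta=1$. It follows that
$$n_*\asymp N^2\sum_{0<\|k\|_\infty\le N/2}\|k\|^{-4}.$$
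This has order $N^2$ for $d\le3$, order $N^2\log N$ for $d=4$, and order $N^{d-2}$ for $d\ge5$.

On the box the eigenvectors are normalized products of $\cos(\pi k_i(x^{(i)}-\frac12)/N)$, and are bounded by $2^{d/2}$. Thus $r=d$, $R=2d$ and $\Delta=1$ are admissible, and (1) is tight up to a factor $2^d$. The orders of $n_*$ are the same.

**Upper bound.** The averages of $\phi(x_t)$ and of $\|\phi(x_t)\|^2$ over $I$ have means $0$ and $r$, and variances $O(1/(\gamma n))$. Apply Theorem 2 with accuracy $\delta$, and enlarge $C$ if necessary. With probability $1-O(\delta)$,
$$\|V-\Phi O^\top\|_F^2=O(\delta)|I|,\qquad \|\Phi\Phi^\top\|_F\ge\|\Phi\|_F^2/\sqrt r\ge\sqrt r\,|I|/2.$$
On this event $\mathrm{Al}\ge1-O(\sqrt\delta)$. So $n_\varepsilon=O(n_*)$.

**Lower bound.** Let $\Phi_0$ be $\Phi$ with its columns centered. Since $V$ is centered,
$$\mathrm{Al}\le\frac{\|\Phi_0\Phi_0^\top\|_F}{\|\Phi\Phi^\top\|_F}\le\sqrt r\,\frac{\|\Phi_0\|_F^2}{\|\Phi\|_F^2}.$$
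We have $\mathbb E\|\Phi_0\|_F^2\le r\gamma n|I|$. The variable $\|\Phi\|_F^2/|I|$ has mean $r$ and is at most $R\le2r$, so it is at least $r/2$ with probability at least $1/4$. Hence
$$\mathbb E\,\mathrm{Al}\le\tfrac34+2\sqrt r\,\gamma n,$$
which gives $n_\varepsilon=\Omega(1/\gamma)$.

Suppose that $n_\varepsilon/n_*\to0$ along a sequence of chains from one of the stated families. Then $S\to\infty$, which rules out tori and boxes with $d\le3$. Choose $n$ with $\max\{n_\varepsilon,1/\gamma\}\ll n\ll n_*$. By Theorem 3 or Theorem 4, the best expected alignment at length $n$ tends to zero. This contradicts $n\ge n_\varepsilon$. ∎
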